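# On the Joint Distribution of Unlabeled Distances in High-Dimensional Normal Data: A Sharp Threshold at $d=n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed forms for the distribution of distances in high dimensions describe one distance at a time, in terms of the norms of its endpoints. This work determines how far that description extends to the unlabeled collection of all pairwise distances among $n\ge3$ independent standard normal points in $\mathbb R^d$, observed exactly and together with the norms. We compare the data, in total variation, with a model in which distances are independent given the norms. The error equals $1$ for $2\le d<n$, and lies between $c/\sqrt d$ and $C\log^5 d/\sqrt d$ for every $d\ge n$. If the exact conditional law of each distance is replaced by the normal closed form of Angiulli (2018), the error vanishes as $d\to\infty$ if and only if $d/n\to\infty$. For cosine distances, we also divide the points into $B$ fixed classes and report one collection for each pair of classes. As $d\to\infty$, the error of the independent model then vanishes if and only if $d\ge n$ eventually and $d/B^3\to\infty$. The case $B=n$ is the known threshold for labeled data. For $B=1$ and $d\ge n\to\infty$, the error is asymptotic to $(1+4e^{-3/2})/(3\sqrt{\pi d})$.

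**Keywords:** high-dimensional data, distribution of distances, total variation, lower bounds, Wishart matrices

## 1. Introduction

The histogram of pairwise distances is a basic summary of a data set, used to assess distance concentration and intrinsic dimensionality. Angiulli (2018) derived normal approximations for distances between random vectors with independent coordinates. In these approximations, a point influences its distances only through its norm. On the basis of Kolmogorov-Smirnov experiments, he also observed that, for suitable sample sizes and dimensions, a sample of distances cannot be told apart from the approximation.

Those experiments use independently drawn distances and a single test. The $\binom n2$ distances of a data set, instead, come from only $n$ points and are dependent. It is natural to ask for the strongest version of the observation: when can the whole histogram be generated from the norms alone, by drawing distances independently, so that no test notices?

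If each distance is labeled by its endpoints, the dimension must be much larger than $n^3$ (Jiang and Li, 2015; Bubeck et al., 2016). To our knowledge, this is also the best previous guarantee against all tests on unlabeled distances. For standard normal data, we obtain the following answers.

- With the norms observed, the threshold is exactly $d=n$. The error is $1$ at $d=n-1$ and $n^{-1/2+o(1)}$ at $d=n$ (Proposition 5 and Theorem 6).
- In the same setting, Angiulli's normal closed form holds jointly, as $d\to\infty$, exactly when $d/n\to\infty$ (Theorem 11).
- For cosine distances labeled only by the classes of their endpoints, the conditions are $d\ge n$ and $d\gg B^3$, where $B$ is the number of classes (Theorem 12). With one class, we determine the leading constant of the error (Theorem 15).

The rest of the work is organized as follows. Section 2 reviews earlier results and Section 3 fixes notation. Section 4 contains the results, Section 5 applies them to correlation matrices, and Section 6 concludes. Technical propositions are proved in the Appendix.

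## 2. Related Work

The closed form that we extend is the following.

**Theorem 1 (Adapted from Angiulli, 2018, cf. Lemma 29)** *Let $Y$ have i.i.d. centered coordinates with finite moments. For large $d$, a typical realization $x$ and a typical norm $R$, the law of $\|x-Y\|^2$ given $\|Y\|=R$ is approximately normal, with mean $\|x\|^2+R^2$ and variance $4\|x\|^2R^2/d$.*

Norms and labeled distances together are equivalent to the Gram matrix, whose threshold is known.

**Theorem 2 (Jiang and Li, 2015; Bubeck et al., 2016)** *Compare the Gram matrix of $n$ independent standard normal vectors in $\mathbb R^d$ with a symmetric matrix whose upper entries are independent normal variables with the same means and variances. Their total variation distance tends to $0$ if $d/n^3\to\infty$, and to $1$ if $d/n^3\to0$.*

Bubeck and Ganguly (2018) treated log-concave coordinates by exposing one point at a time, as we also do. Brennan et al. (2021) studied what happens when some entries are hidden. Here all values are shown, and their positions are hidden.

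For unlabeled data, limit laws are known for particular statistics. Cai et al. (2013) obtained those of the empirical distribution and of the extremes of pairwise angles. The closest result concerns the Kolmogorov-Smirnov statistic.

**Theorem 3 (Jiang and Pham, 2025, cf. Theorem 1)** *For $n$ independent uniform points on the sphere, with $\min(n,d)\to\infty$, the normalized Kolmogorov-Smirnov statistic of the $\binom n2$ inner products has the same limit law as for an independent sample.*

Our results concern all statistics at once, and show that such a statement holds for $d\ge n$ and fails for $d<n$. The failure is due to the rank constraint, which also underlies the reconstruction of configurations from unlabeled distances (Boutin and Kemper, 2004). The main task is to show that this is the only obstruction.

Han and Niles-Weed (2024) compared shuffled *independent* observations with i.i.d. ones through a spectral bound on permanents. Proposition 9 adapts their bound. We combine it with spherical harmonics to handle observations that are dependent before being shuffled.

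## 3. Notation

Throughout, $n\ge3$, $d\ge2$ and $M=\binom n2$. The symbols $c$ and $C$ denote positive absolute constants that may change from line to line.

The data are independent standard normal vectors $X_i=r_iU_i$, with $r_i=\|X_i\|$. The directions $U_i$ are uniform on the unit sphere and independent of the norms. With $t_{iv}=\sqrt d\,\langle U_i,U_v\rangle$, the cosine distance is $1-t_{iv}/\sqrt d$ and the squared Euclidean distance is
$$D_{iv}=r_i^2+r_v^2-2r_ir_v\,t_{iv}/\sqrt d. \tag{1}$$

Each $t_{iv}$ has the law $q$ with density proportional to $(1-t^2/d)^{(d-3)/2}$ on $(-\sqrt d,\sqrt d)$. This law is symmetric, with variance $1$ and fourth moment $3d/(d+2)$. Its even moments are at most the standard normal ones. Let $P$ be the law of $(t_{iv})_{i<v}$, and let $Q=q^{\otimes M}$.

**Definition 4** *The* norm-only model *uses (1) with $t\sim Q$, and the* normal model *uses (1) with independent standard normal $t_{iv}$. In both, $t$ is independent of the norms. Suppose that $(r_1,\dots,r_n)$ and the multiset $\{D_{iv}\}_{i<v}$ are observed. Then $err_E$ and $err_N$ are the total variation distances between the true law of this observation and its laws under the two models, respectively.*

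*Fix a partition of $\{1,\dots,n\}$ into $B$ nonempty classes. The* cell *$\{a,b\}$ consists of the pairs with one endpoint in class $a$ and the other in class $b$, where $a=b$ is allowed. Then $err_{\cos}$ is the total variation distance between the laws, under $P$ and $Q$, of the list of multisets $\{t_e\}_{e\in\text{cell}}$.*

Thus the normal model applies Theorem 1 independently to every pair.

We use the Le Cam divergence $\Delta(\mu,\mu')=\int (d\mu-d\mu')^2/(d\mu+d\mu')$. It satisfies $\Delta\le2\,\mathrm{TV}$ and $\mathrm{Hel}^2\le\Delta\le2\,\mathrm{Hel}^2$, where $\mathrm{Hel}=\|\sqrt{d\mu}-\sqrt{d\mu'}\|_2$ is the Hellinger metric. Its *witness* $g=(d\mu-d\mu')/(d\mu+d\mu')$ satisfies
$$|g|\le1,\qquad \Delta=\int g\,d(\mu-\mu')=\int g^2\,d(\mu+\mu').$$
By the Cauchy-Schwarz inequality,
$$\Big|\int f\,d(\mu-\mu')\Big|^2\le\Delta\int f^2\,d(\mu+\mu'). \tag{2}$$
Suppose that the two means of a statistic differ by $\delta$ and that both variances are at most $V$. Centering it at the midpoint of the means in (2) gives
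$$\mathrm{TV}\ge\delta^2/(\delta^2+4V). \tag{3}$$

Let $h_0=1,\ h_1(t)=t,\ h_2,\dots$ be the orthonormal polynomials of $q$, and let $\lambda_\ell(\rho)=h_\ell(\sqrt d\rho)/h_\ell(\sqrt d)$. We need the Funk-Hecke and Laplace formulas (Atkinson and Han, 2012, Chapter 2). For $d\ge3$, unit vectors $y,y'$ and a uniform direction $U$,
$$\mathbf E\big[h_\ell(\sqrt d\langle U,y\rangle)\,h_{\ell'}(\sqrt d\langle U,y'\rangle)\big]=\mathbf 1_{\ell=\ell'}\,\lambda_\ell(\langle y,y'\rangle), \tag{4}$$
$$\lambda_\ell(\rho)=\mathbf E\big(\rho+\mathrm i\sqrt{1-\rho^2}\,V\big)^\ell, \tag{5}$$
where $V$ has density $p(x)\propto(1-x^2)^{(d-4)/2}$ on $(-1,1)$.

## 4. Results

Section 4.1 gives the obstruction for $d<n$. Section 4.2 shows that it disappears at $d=n$. Section 4.3 finds the range of the normal closed form, and Section 4.4 treats partially labeled cosine distances.

### 4.1 On the Distribution of Distances for $d<n$

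**Proposition 5** *If $d<n$, then $err_E=err_N=err_{\cos}=1$.*

**Proof of Proposition 5.** The Gram matrix of the data is singular. Hence some assignment of the observed values to the pairs produces a singular matrix with diagonal entries $r_i^2$ and off-diagonal entries $(r_i^2+r_v^2-D_{iv})/2$.

For fixed norms and a fixed assignment, the determinant is a nonzero polynomial in the values. There are finitely many assignments, so this event has probability zero whenever the values have a joint density given the norms. For cosine distances, take all norms equal to $1$. ■

### 4.2 On the Distribution of Euclidean Distances for $d\ge n$

**Theorem 6** *For all $d\ge n$,*
$$\frac c{\sqrt d}\le err_E\le\frac{C\log^5d}{\sqrt d}.$$

**Proof of Theorem 6.** The upper bound is obtained by adding one point at a time. Lemma 7 bounds the effect of one point when its distances are mixed with a pool of independent values. Its setting is as follows.

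Let $U_1,\dots,U_k,Y$ be independent uniform directions, with $k\le d-1$. Let $L$ be the conditional density of $(\sqrt d\langle U_i,Y\rangle)_{i\le k}$ given the $U_i$, with respect to $q^{\otimes k}$. Set
$$W(t)=\sum_{i<i'\le k}\langle U_i,U_{i'}\rangle\,t_it_{i'}.$$

Let $\mathcal E$ be a finite index set containing the *row* $\{1,\dots,k\}$. It is divided into at most $B$ *groups*, and the row occupies at most a fraction $1/j$ of each group, where $1\le j\le d$. Each $e\in\mathcal E$ carries a measurable map $\psi_e$, which sends $q$ to a law $q_e$. Assume that $|dq_e/d\bar q-1|\le\eta$, where $\bar q$ is the average of these laws over the group of $e$.

Let $\nu$ be the product measure that gives each coordinate the average law of its group. For $f\in L^1(q^{\otimes k})$, take the signed measure $f\cdot q^{\otimes\mathcal E}$, apply the maps $\psi_e$, and shuffle each group uniformly. Let $Tf$ be the density of the result with respect to $\nu$. The map $T$ is linear and contracts $L^1$ norms.

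**Lemma 7** *Let $\beta=B/\sqrt d$, and assume that $\beta\le10^{-3}$ and $B\eta^2\le10^{-3}$. Then:*

*(i) $\mathbf E\|T(L-1)\|_1\le C\beta/j$;*

*(ii) $L-1=W+R+S$, where $\mathbf E\|TR\|_2^2\le C\beta^3/j^2$ and $\mathbf E\|S\|_1\le Cd^{-4}$.*

**Proof of Lemma 7.** For $k=d-1$ the density $L$ is not square integrable, so we first discretize it. Divide $(-\sqrt d,\sqrt d)$ into $N=d^{20}$ equal intervals. Let $f^\flat$ be the conditional expectation of $f$, under $q$ or $q^{\otimes k}$, given the intervals containing the coordinates.

**Proposition 8** $\mathbf E\|L-L^\flat\|_1+\mathbf E\|W-W^\flat\|_1\le Cd^{-4}$.

**Proof of Proposition 8.** See the appendix. ■

Set $R=L^\flat-1-W^\flat$ and $S=(L-L^\flat)-(W-W^\flat)$. Since $d^{-4}\le\beta/j$, it remains to prove that
$$\mathbf E\|T(L^\flat-1)\|_2^2\le C\beta^2/j^2,\qquad \mathbf E\|TR\|_2^2\le C\beta^3/j^2. \tag{6}$$

For $\alpha\in\{0,1,\dots\}^k$, let $h_\alpha(t)=\prod_ih_{\alpha_i}(t_i)$ and $\hat L_\alpha=\int h_\alpha L\,dq^{\otimes k}$. Let $Y'$ be an independent copy of $Y$, and let $\rho=\langle Y,Y'\rangle$. Conditioning on $Y,Y'$ and using (4) gives
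$$\mathbf E[\hat L_\alpha\hat L_{\alpha'}]=\mathbf 1_{\alpha=\alpha'}\,\mathbf E\prod_i\lambda_{\alpha_i}(\rho). \tag{7}$$

The row has unconditional law $q^{\otimes k}$. Hence $f\mapsto\int fL\,dq^{\otimes k}$ is a contraction from $L^2(q^{\otimes k})$ to square integrable functions of the $U_i$. Applying it to a basis of the finite-dimensional space of step functions shows that $L^\flat=\sum_\alpha\hat L_\alpha h_\alpha^\flat$ in mean square.

In this expansion $\hat L_0=1$, and $\hat L_\alpha=0$ if $\alpha$ has exactly one nonzero entry. The indices whose nonzero entries are exactly two 1's contribute $W^\flat$. Let $\mathcal A_2$ be the set of indices with at least two nonzero entries, and let $\mathcal A_3$ be $\mathcal A_2$ without the indices of $W^\flat$.

Put $w_\alpha=\|Th_\alpha^\flat\|_2^2$. For nonnegative weights $y=(y_\ell)_{\ell\ge1}$, put $y^\alpha=\prod_{i:\alpha_i\ne0}y_{\alpha_i}$. By (7), both bounds in (6) follow from
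$$\mathbf E\,G_m\le C\beta^m/j^2\quad(m=2,3),\qquad\text{where } G_m=\sum_{\alpha\in\mathcal A_m}w_\alpha y^\alpha,\quad y_\ell=|\lambda_\ell(\rho)|. \tag{8}$$
Two estimates are needed.

**Proposition 9** *For arbitrary nonnegative weights $y$, let*
$$\Lambda(y)=\sum_{\ell\ge1}y_\ell\|h_\ell^\flat\|_2^2,\qquad \tau=\eta^2+\frac{2\Lambda(y)}j,\qquad \gamma=\min\big\{\tau,\ \eta^2+\sup_\ell y_\ell\big\}.$$
*If $\gamma<1$, then $G(y):=\sum_\alpha w_\alpha y^\alpha\le\exp\big(B\tau/(1-\gamma)\big)$.*

**Proposition 10** *Let $d\ge10$, $s=\sqrt{1-\rho^2}>0$, $\sigma=|\rho|+d^{-1/2}$ and $y_\ell=|\lambda_\ell(\rho)|$. Then*
$$y_1\le\sigma,\qquad\sup_{\ell\ge1}y_\ell\le1-\frac{s^2}4,\qquad\sum_{\ell\ge2}y_\ell\le\frac{C\sigma^2}{s^2},\qquad\sum_{\ell\ge1}y_\ell\le\frac{3\sqrt d}s.$$

**Proof of Propositions 9 and 10.** See the appendix. ■

**Proof of Lemma 7 (continued).** *The range $s<1/8$.* Let $\tilde s=\max(s,1/N)$. The projection $f\mapsto f^\flat$ on $L^2(q)$ has rank $N$, so $\sum_\ell\|h_\ell^\flat\|_2^2=N$. Together with Proposition 10, this gives $\Lambda(y)\le3\sqrt d/\tilde s$.

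Apply Proposition 9 to the weights $4\tilde s\,y$. Here $\tau\le\eta^2+24\sqrt d$ and $\gamma\le0.501$, so $G(4\tilde s\,y)\le e^{1+d/10}$. Every index has at most $k\le d-1$ nonzero entries, and therefore
$$G(y)\le(4\tilde s)^{-(d-1)}\,G(4\tilde s\,y)\le C\,2^{-d}\,\tilde s^{-(d-1)}.$$
The angle between $Y$ and $Y'$ has density at most $C\sqrt d\,s^{d-2}$. This range thus contributes at most $C\sqrt d\,N2^{-d}\le C\beta^3/j^2$ to (8).

*The range $s\ge1/8$.* Let $x=C_1B\sigma$. By Proposition 10, the absolute constant $C_1$ can be chosen so that
$$\frac{y_1}x+\frac{\sum_{\ell\ge2}y_\ell}{\min(x,x^2)}\le\frac1{8B}.$$
Any weights $y'$ with sum at most $j/(8B)$ have $\tau\le1/(2B)$, and hence $G(y')\le3$. There are three cases.

- If $x\le1$, take $y_1'=jy_1/x$ and $y_\ell'=jy_\ell/x^2$ for $\ell\ge2$. On $\mathcal A_m$ we have $y'^\alpha\ge j^2x^{-m}y^\alpha$, so $G_m\le3x^m/j^2$.
- If $1<x\le j$, take $y'=jy/x$. Then $G_m\le3x^2/j^2$.
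- If $x>j$, apply Proposition 9 to $y$ itself. Since $\gamma\le10^{-3}+1-1/256$, we get $G_m\le Ce^{Cx}$.

In every case $G_m\le Cx^me^{Cx}/j^2$. Now $x=C_1\beta(1+\sqrt d\,|\rho|)$, and $\sqrt d\rho$ has the sub-Gaussian law $q$. Taking expectations proves (8). ■

**Proof of Theorem 6 (continued).** *Adding one point at a time.* Consider any partition into at most $B$ classes, and number the points so that classes are consecutive. Under the hybrid law $P_v$, the entries among the first $v$ points come from directions $U_1,\dots,U_v$, and all other entries are independent with law $q$. Thus $P_0=Q$ and $P_n=P$. Write $\mathbf E_v$ for the corresponding expectation.

Fix $v$, and let $j_v$ be the number of points $v'\ge v$ in its class. Take
$$\mathcal E=\{(i,v'):\ i<v\le v',\ v'\text{ in the class of }v\},$$
grouped by the class of $i$, with row $\{(i,v):i<v\}$. Each group lies in one cell, and the row is a fraction $1/j_v$ of it. Moreover, $k=v-1\le d-1$.

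Given $U_1,\dots,U_{v-1}$, the laws $P_v$ and $P_{v-1}$ of the entries differ only by the density $L_v$ of this row. Hence, for a bounded function $g$ of these directions and of the entries,
$$\mathbf E_vg-\mathbf E_{v-1}g=\mathbf E_{v-1}[g\,(L_v-1)]. \tag{9}$$
If $|g|\le1$ and $g$ depends only on the cell multisets of the values $\psi_e(t_e)$, then (9) is at most $\mathbf E\|T(L_v-1)\|_1$ in absolute value. Whenever Lemma 7 applies, the laws of these multisets under $P$ and $Q$ are therefore within total variation distance
$$C\beta\sum_v1/j_v\le CB^2\log d/\sqrt d. \tag{10}$$

*Choosing classes and maps.* We may assume that $d$ is large. Let $A=3\sqrt{\log d}$. By Gaussian concentration, with probability at least $1-2/d$,
$$|r_i-\sqrt d|\le A\quad\text{for all }i. \tag{11}$$
Fix such norms. For $e=\{i,v\}$, write
$$\xi_e=\frac{2d-D_e}{2\sqrt d}=m_e+\omega_et_e,\qquad m_e=\frac{2d-r_i^2-r_v^2}{2\sqrt d},\qquad\omega_e=\frac{r_ir_v}d.$$
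Then $|m_e|\le3A$ and $1/2\le\omega_e\le2$. Let $\psi_e(t_e)$ be $\xi_e$ clipped to $[-9A,9A]$. Clipping requires $|t_e|>3A$, so under both $P$ and $Q$ it affects some pair with probability at most $1/d$.

Form classes by placing the norms in intervals of length $\delta\le1/A$, so that $B\le3A/\delta$. Within a cell, $m_e$ varies by at most $C\delta$, and $\omega_e$ by at most $C\delta/\sqrt d$. For $|\xi|\le9A$, the number $(\xi-m_e)/\omega_e$ therefore lies in $[-24A,24A]$ and varies by at most $C\delta$.

On $[-25A,25A]$ the density of $q$ satisfies $|(\log q)'|\le CA$. Integrating over intervals of length $1/A$ shows that, for $|t|\le24A$, both tails of $q$ at $t$ are at least $cq(t)/A$. Their logarithmic derivatives are thus also bounded by $CA$.

It follows that the laws $q_e$ in a cell, including their atoms at $\pm9A$, agree up to a factor $e^{CA\delta}$. We may therefore take $\eta=CA\delta$. Choosing $\delta=cA^{-3}$ with $c$ small gives $B\eta^2\le10^{-3}$ and $B\le C\log^2d$. The full multiset is the union of the cell multisets, so (10) proves the upper bound.

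*The lower bound.* The statistic $F=\sum_{i<v}(r_i^2+r_v^2-D_{iv})$ is observable, and it is symmetric about zero under the norm-only model. For the data,
$$F=\Big\|\sum_iX_i\Big\|^2-\sum_i\|X_i\|^2.$$
With $m=n-1$, this has the law of $m\chi^2_d-\chi^2_{md}$, the two terms being independent. Hence
$$\mathbf E\exp\Big(\frac{\mathrm iF}{2m\sqrt d}\Big)=\Big(1-\frac{\mathrm i}{\sqrt d}\Big)^{-d/2}\Big(1+\frac{\mathrm i}{m\sqrt d}\Big)^{-md/2}.$$
The modulus is at least $e^{-1/2}$. Since $m\ge2$, the argument has absolute value
$$\frac d2\int_0^{1/\sqrt d}\Big(\frac1{1+x^2/m^2}-\frac1{1+x^2}\Big)dx\in\Big[\frac1{32\sqrt d},\frac1{6\sqrt d}\Big].$$
The two expectations of $\sin\big(F/(2m\sqrt d)\big)$ thus differ by at least $c/\sqrt d$. ■

The lower bound uses only the symmetry of $F$. It therefore holds for every model in which, given the norms, the $D_{iv}$ are independent and symmetric about $r_i^2+r_v^2$.

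### 4.3 On the Range of Validity of the Normal Closed Form

**Theorem 11** *For $d\ge n$,*
$$c\,\frac{n^2}{d^2}-\frac{C\log^5d}{\sqrt d}\le err_N\le C\,\frac nd+\frac{C\log^5d}{\sqrt d}.$$
*Consequently, along any sequence with $d\to\infty$, $err_N\to0$ if and only if $d/n\to\infty$.*

**Proof of Theorem 11.** We may assume that $d$ is large. By Theorem 6, it suffices to compare the two models with each other.

Let $\phi$ be the standard normal density. Stirling's formula and the expansion of $\log(1-t^2/d)$ give $q/\phi\le C$ everywhere, and $q/\phi=1+O((1+t^4)/d)$ for $|t|\le d^{1/4}$. Hence $\mathrm{KL}(q\|\phi)\le\chi^2(q\|\phi)\le C/d^2$. Tensorization and Pinsker's inequality bound the distance between the models by $Cn/d$.

For the converse, use the observable statistic $\sum_e\xi_e^4$. Since $\mathbf E\,m_e^8\le C$, with probability at least $1/2$ the norms satisfy both (11) and $\sum_em_e^8\le CM$. Given such norms, the statistic has variance at most $CM$ in both models. The first three moments of $q$ and $\phi$ agree, so the means differ by
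$$\frac6{d+2}\sum_e\omega_e^4\ge\frac{cM}d.$$
By (3), the conditional distance is at least $cn^2/d^2$. Averaging over the observed norms gives the lower bound. The last assertion also uses Proposition 5. ■

### 4.4 Extension to Cosine Distances and Partial Labels

**Theorem 12** *For $d\ge n$ and every partition into $B$ classes,*
$$err_{\cos}\le C\sqrt{B^3/d},\qquad\text{and, if }B\ge3,\qquad err_{\cos}\ge\frac{B^3}{B^3+Cd}.$$
*Consequently, along any sequence with $d\to\infty$, $err_{\cos}\to0$ if and only if $d\ge n$ eventually and $d/B^3\to\infty$.*

**Proof of Theorem 12.** For the upper bound, we may assume that $B^3\le d$ and that $d$ is large, so that $\beta\le d^{-1/6}\le10^{-3}$. Put $\varepsilon=\beta\log d$. We use the hybrids $P_v$ with identity maps $\psi_e$. Then $\eta=0$, and $T$ averages over permutations within groups. The function $W$ at step $v$ is
$$W_v=d^{-1/2}\sum_{i<i'<v}t_{ii'}t_{iv}t_{i'v}.$$

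Fix a class $b=\{v_0+1,\dots,v_1\}$. Let $\mathcal H_b$ be the list of multisets of the cells $\{a,b\}$ with $a\le b$. Let $Z=(U_1,\dots,U_{v_0},\mathcal H_b)$, and let $\mu_v$ be its law under $P_v$, for $v_0\le v\le v_1$. We show that
$$\Delta_b:=\Delta(\mu_{v_1},\mu_{v_0})\le C\beta^2. \tag{12}$$

**Proposition 13** *(i) Under $P_u$ with $u<v$, $\|TW_v\|_4\le C\beta/j_v$.*

*(ii) Let $\bar W$ be the average of $\sum_{v\in b}W_v$ over permutations of the entries within each cell $\{a,b\}$, $a\le b$. Then $\mathbf E_{v_0}\bar W^2\le C\beta^2$.*

**Proof of Proposition 13.** See the appendix. ■

**Proof of Theorem 12 (continued).** *A first bound.* For $v\in b$ and $g=g(Z)$ with $|g|\le1$, Equation (9) and Lemma 7 give
$$\mathbf E_vg-\mathbf E_{v-1}g=\mathbf E_{v-1}[g\,TW_v]+O\big((\mathbf E_{v-1}g^2)^{1/2}\beta^{3/2}/j_v+d^{-4}\big). \tag{13}$$
Take for $g$ the witness of $(\mu_v,\mu_{v-1})$. By Proposition 13(i), their divergence satisfies $\Delta\le C\sqrt\Delta\,\beta/j_v+Cd^{-4}$, so $\sqrt\Delta\le C\beta/j_v$. The triangle inequality yields
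$$\mathrm{Hel}(\mu_v,\mu_{v_0})\le C\varepsilon\qquad(v_0\le v\le v_1). \tag{14}$$

*Removing the logarithm.* The product $g\,TW_v$ is determined by three objects:

- the directions $U_1,\dots,U_{v_0}$;
- the multisets $\mathcal H_b$ restricted to the points before $v$;
- the entries having an endpoint $v'\ge v$.

Under both $P_{v-1}$ and $P_{v_0}$, the third object is independent of the first two and has the same law. Apply (14) with the class $b$ truncated at $v-1$. It shows that the two joint laws of these objects are within Hellinger distance $C\varepsilon$.

Let $\kappa=\max_{v_0\le u\le v_1}(\mathbf E_ug^2)^{1/2}$, so that $\|g\|_4\le\kappa^{1/2}$ under each of these hybrids. By (2), Hölder's inequality and Proposition 13(i),
$$\big|\mathbf E_{v-1}[g\,TW_v]-\mathbf E_{v_0}[g\,TW_v]\big|\le C\varepsilon\,\kappa^{1/2}\beta/j_v.$$
Both $g$ and $P_{v_0}$ are invariant under permutations within the cells $\{a,b\}$. Summing (13) over $v\in b$ therefore gives
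$$\mathbf E_{v_1}g-\mathbf E_{v_0}g=\mathbf E_{v_0}[g\bar W]+O\big(\varepsilon^2\kappa^{1/2}+\varepsilon^{3/2}\kappa+d^{-3}\big). \tag{15}$$

Now take for $g$ the witness of $(\mu_{v_1},\mu_{v_0})$. Since $|g|\le1$, we have $\|g\|_{L^2(\mu_u)}\le\|g\|_{L^2(\mu_{v_0})}+\mathrm{Hel}(\mu_u,\mu_{v_0})$, so $\kappa\le C\varepsilon$ by (14). Then (15) and Proposition 13(ii) give
$$\Delta_b\le C\beta\sqrt{\Delta_b}+C\varepsilon^{5/2}.$$
As $\beta\le d^{-1/6}$, we have $\varepsilon^{5/2}\le C\beta^2$, and (12) follows.

*Combining the classes.* We use a variant of the chain rule for Hellinger distance (cf. Jayram, 2009).

**Proposition 14** *Let $\mu\ll\pi=\pi_1\otimes\dots\otimes\pi_B$. Let $\delta_b$ be the Le Cam divergence between $\pi_b$ and the conditional law, under $\mu$, of coordinate $b$ given the earlier coordinates. If $\Gamma=\sum_b\mathbf E_\mu\delta_b$, then $\mathrm{TV}(\mu,\pi)\le3\Gamma+\sqrt{3\Gamma/2}$.*

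**Proof of Proposition 14.** See the appendix. ■

**Proof of Theorem 12 (continued).** We have $P\ll Q$, and the $\mathcal H_b$ are independent under $Q$. Under $P$, the lists preceding $\mathcal H_b$ are functions of $U_1,\dots,U_{v_0}$. Data processing therefore gives $\mathbf E\delta_b\le\Delta_b$. Thus $\Gamma\le CB^3/d$, which proves the upper bound.

*The lower bound.* We apply the signed triangle statistic of Bubeck et al. (2016) to the classes. Let $n_a$ be the size of class $a$. For $a\ne b$, let $s_{ab}$ be the sum of the entries in cell $\{a,b\}$, divided by $\sqrt{n_an_b}$. Set
$$\Theta=\sum_{a<a'<b}s_{aa'}s_{ab}s_{a'b}.$$
Under $Q$, this statistic has mean $0$ and variance $\binom B3$.

Under $P$, we have $s_{ab}=\sqrt d\langle V_a,V_b\rangle$ with $V_a=n_a^{-1/2}\sum_{i\in a}U_i$. The $V_a$ are independent and spherically symmetric, with covariance $I/d$ and $\mathbf E\|V_a\|^4\le1+2/d$. Each summand of $\Theta$ has mean $d^{-1/2}$ and bounded second moment. Its conditional mean given $V_a,V_b$ is $s_{ab}^2/\sqrt d$, and given $V_a$ it is $\|V_a\|^2/\sqrt d$.

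Grouping covariances by the number of shared classes, and using $B\le d$, gives
$$\mathrm{Var}_P\,\Theta\le C(B^3+B^4/d+B^5/d^2)\le CB^3.$$
The means differ by $\binom B3/\sqrt d$, so (3) proves the lower bound. The last assertion also uses Proposition 5. ■

With one class, the expansion (15) identifies the leading constant.

**Theorem 15** *Let $B=1$. As $n\to\infty$, uniformly over $d\ge n$,*
$$\sqrt d\cdot err_{\cos}\to\frac{1+4e^{-3/2}}{3\sqrt\pi}=0.3559\ldots$$

**Proof of Theorem 15.** Here $v_0=0$, and
$$\bar W=d^{-1/2}\binom n3\binom M3^{-1}e_3(t),$$
where $e_3$ is the third elementary symmetric polynomial of the $M$ entries. Taking the supremum over $|g|\le1$ in (15) gives $2\,err_{\cos}=\mathbf E_Q|\bar W|+o(d^{-1/2})$.

Write $6e_3=p_1^3-3p_1p_2+2p_3$, with $p_m=\sum_et_e^m$. The moments of $q$ are bounded uniformly in $d$. By the central limit theorem and the law of large numbers, $6M^{-3/2}e_3$ converges in law to $\zeta^3-3\zeta$, with $\zeta$ standard normal. Its second moment is at most $6$, so the first absolute moments converge as well. The result follows from
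$$M^{3/2}\binom n3\Big/\binom M3\to2^{3/2},\qquad\mathbf E|\zeta^3-3\zeta|=2\phi(0)+8\phi(\sqrt3).\qquad■$$

## 5. Relationship with Random Correlation Matrices

For $d\ge n$, the Gram matrix of the directions has density proportional to $\det^{(d-n-1)/2}$ on the set of correlation matrices (Muirhead, 1982, Section 5.1). For $d=n+1$ this is the uniform distribution.

**Corollary 16** *Choose an $n\times n$ correlation matrix uniformly at random, and list its entries above the diagonal in uniformly random order. As $n\to\infty$, the total variation distance between this list and $M$ independent variables with density proportional to $(1-x^2)^{(n-2)/2}$ is asymptotic to $(1+4e^{-3/2})/(3\sqrt{\pi n})$.*

**Proof of Corollary 16.** A list in random order carries the same information as its multiset. Apply Theorem 15 with $d=n+1$. ■

Thus positive definiteness leaves asymptotically no trace in the shuffled entries beyond their marginal law.

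## 6. Concluding Discussion

For normal data, the description of distances through the norms of their endpoints holds for the entire unlabeled collection, against every test, as soon as $d\ge n$ and $d\to\infty$. With the norms observed, the threshold cannot be lowered by even one dimension, the rate is optimal up to logarithms, and the normal closed form requires $d/n\to\infty$. For cosine distances, the cubic threshold depends on the number of distinct labels rather than the number of points.

Some questions remain open. The upper bounds use spherical symmetry and are not proved for other coordinate distributions. If the norms are hidden, the upper bound of Theorem 6 still holds, and the argument of Proposition 5 applies to the Cayley-Menger determinant for $d\le n-2$. The case $d=n-1$ is then not covered. Finally, the absolute constants have not been optimized, and we do not know whether the logarithms in Theorem 6 are necessary.

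## Appendix A. Proofs

**Proof of Proposition 8.** Since $|t-t^\flat|\le2\sqrt d/N$, we have $|W-W^\flat|\le4d^3/N$.

Let $\mathsf G(t)$ be the Gram matrix of $U_1,\dots,U_k,Y$, viewed as a function of the row $t$. The projection $z$ of $Y$ on the span of the $U_i$ has density proportional to $(1-\|z\|^2)^{(d-k-2)/2}$. Hence, where $\mathsf G(t)$ is positive definite,
$$L(t)=C(U_1,\dots,U_k)\,\frac{(\det\mathsf G(t))^{(d-k-2)/2}}{\prod_i(1-t_i^2/d)^{(d-3)/2}}.$$

Each of the $k+1\le d$ vectors lies within $d^{-6}$ of the span of the others with probability at most $Cd^{-11/2}$. The diagonal entries of $\mathsf G^{-1}$ are the inverse squares of these distances. Thus $\lambda_{\min}(\mathsf G)\ge d^{-13}$, except with probability $Cd^{-4}$.

At such a point $t$, moving within its box of intervals changes $\mathsf G$ by at most $2\sqrt d/N\le d^{-19}$ in operator norm. The new matrix lies between $(1-d^{-6})\mathsf G$ and $(1+d^{-6})\mathsf G$. Each $1-t_i^2/d$ is a principal minor of order two, so $\log L$ changes by at most $Cd^2\cdot d^{-6}$.

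Therefore $L^\flat(t)\ge(1-Cd^{-4})L(t)$ at these points. Both functions are probability densities, so
$$\mathbf E\|L-L^\flat\|_1=2\,\mathbf E\int(L-L^\flat)_+\,dq^{\otimes k}\le Cd^{-4}.\qquad■$$

**Proof of Proposition 9.** By monotone convergence, assume that finitely many $y_\ell$ are nonzero. The sum $G(y)$ factors over the groups. Fix a group, of size $m$ and with average law $\bar q$.

Let $f_{e,\ell}\in L^2(\bar q)$ be the density of the image of $h_\ell^\flat q$ under $\psi_e$. For every $z\in L^2(\bar q)$,
$$\langle z,f_{e,\ell}\rangle=\langle z\circ\psi_e,h_\ell^\flat\rangle_{L^2(q)}. \tag{16}$$
It follows that $\|f_{e,\ell}\|^2\le2\|h_\ell^\flat\|^2$, and that $f_{e,\ell}\perp1$ for $\ell\ge1$. The functions $f_{e,0}-1$ are orthogonal to $1$, have norm at most $\eta$, and sum to zero. Define the positive semidefinite operators
$$K_e=f_{e,0}f_{e,0}^*+\mathbf 1_{e\in\text{row}}\sum_{\ell\ge1}y_\ell f_{e,\ell}f_{e,\ell}^*,\qquad\bar K=\frac1m\sum_eK_e.$$

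Let $z$ be a standard complex Gaussian vector in the finite-dimensional span of the functions involved. By Wick's formula, the symmetrization of $f_1\otimes\dots\otimes f_m$ has squared norm
$$\frac{\mathrm{perm}(\langle f_e,f_{e'}\rangle)}{m!}=\frac{\mathbf E\prod_e|\langle z,f_e\rangle|^2}{m!}.$$
Summing over indices and using the inequality of arithmetic and geometric means, the factor of the group is
$$\frac{\mathbf E\prod_e\langle z,K_ez\rangle}{m!}\le\frac{\mathbf E\langle z,\bar Kz\rangle^m}{m!}.$$
Since $\mathbf E|z_i|^{2r}=r!$, the right side is the sum of all monomials of degree $m$ in the eigenvalues of $\bar K$.

Now $\bar K=11^*+K'$, where
$$K'=\frac1m\sum_e(f_{e,0}-1)(f_{e,0}-1)^*+\frac1m\sum_{e\in\text{row}}\sum_{\ell\ge1}y_\ell f_{e,\ell}f_{e,\ell}^*.$$
The operator $K'$ is positive semidefinite, annihilates $1$, and has trace at most $\tau$. Its first term has norm at most $\eta^2$. By (16) and Bessel's inequality, the quadratic form of its second term is at most
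$$\sup_\ell y_\ell\cdot\frac1m\sum_e\int|z|^2dq_e=\sup_\ell y_\ell\cdot\|z\|^2.$$
Hence $\|K'\|\le\gamma$. The sum of monomials is then at most $\det(I-K')^{-1}\le\exp(\tau/(1-\gamma))$. Multiplying over at most $B$ groups completes the proof. ■

**Proof of Proposition 10.** The first bound holds because $\lambda_1(\rho)=\rho$. Let $J=(\rho^2+s^2V^2)^{1/2}\le1$. By (5), $y_\ell\le\mathbf EJ^\ell$. Since $\mathbf EV^2=1/(d-1)$, we get $y_\ell\le(\mathbf EJ^2)^{1/2}\le1-s^2/4$.

Next, $1-J^2=s^2(1-V^2)$ and $\mathbf E[V^2/(1-V^2)]=1/(d-4)$. Therefore
$$\sum_{\ell\ge2}y_\ell\le\mathbf E\frac{J^2}{1-J}\le\frac2{s^2}\,\mathbf E\frac{\rho^2+V^2}{1-V^2}\le\frac{C\sigma^2}{s^2}.$$

Finally, $p''(x)\ge-(d-4)p(x)/(1-x^2)$ and $\int p''=0$, so $\|p''\|_1\le2d$. Both $p$ and $p'$ vanish at $\pm1$. Two integrations by parts in (5) give $y_\ell\le\min\{1,2d/(\ell s)^2\}$. The sum over $\ell\ge1$ is at most the integral over $(0,\infty)$, which equals $2\sqrt{2d}/s$. ■

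**Proof of Proposition 13.** (i) Let $k_a$ be the number of points of class $a$ before $v$. Let $\Sigma_{aa'}$ be the sum of the entries of cell $\{a,a'\}$ among those points.

Expose the points in order. Under $P_u$, their contributions to $\Sigma_{aa'}$ are martingale differences. Each contribution is a sum of entries sharing an endpoint, and such entries are i.i.d. with law $q$. Burkholder's inequality, in the form $\|\sum_i\xi_i\|_4^2\le C\sum_i\|\xi_i\|_4^2$, gives $\|\Sigma_{aa'}\|_4^2\le Ck_ak_{a'}$.

We have
$$TW_v=d^{-1/2}\sum_{a\le a'}\Sigma_{aa'}\,\Pi_{aa'},$$
where $\Pi_{aa'}$ is the average of $t_et_{e'}$ over distinct $e,e'$ in groups $a,a'$, and cells with no pair before $v$ are omitted. Group $a$ has $j_vk_a$ elements.

Given the entries among the points before $v$, this is a multilinear quadratic form in independent symmetric variables with variance $1$ and fourth moment at most $3$. Its conditional second moment is at most
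$$\frac C{dj_v^2}\sum_{a\le a'}\frac{\Sigma_{aa'}^2}{k_ak_{a'}}.$$
For such forms, the $L^4$ norm is at most three times the $L^2$ norm (Bonami's lemma; O'Donnell, 2014, Section 9.1). Minkowski's inequality now gives $\|TW_v\|_4^2\le CB^2/(dj_v^2)$.

(ii) The sum $\sum_{v\in b}W_v$ runs over triangles whose classes are $a\le a'\le b$. There are at most $B^2$ types $(a,a')$, and each has at most $n_an_{a'}n_b$ triangles.

A type contributes to $\bar W$ its number of triangles, times $d^{-1/2}$, times the average of $t_et_{e'}t_{e''}$ over distinct entries of the cells $\{a,a'\},\{a,b\},\{a',b\}$. If the type occurs, this average involves at least $c(n_an_{a'}n_b)^2$ distinct monomials, with equal weights.

Under $P_{v_0}$, all these monomials are orthonormal, within and across types. Indeed, each contains at most one entry among the first $v_0$ points, such entries are pairwise independent, and the other entries are independent of them and of each other. Each type thus contributes at most $C/d$ to $\mathbf E_{v_0}\bar W^2$. ■

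**Proof of Proposition 14.** Let $f_b$ be the conditional density of coordinate $b$ with respect to $\pi_b$. For $f\ge0$, both $(f-2)_+$ and $(\min(f,2)-1)^2$ are at most $3(f-1)^2/(f+1)$.

Generate a sequence as follows. At step $b$, draw from the sub-probability density $\min(f_b,2)$. With the remaining probability, which is at most $3\delta_b$, declare a failure and draw this and all later coordinates from $\pi$. Let $\mu'$ be the resulting law.

Histories without failure have a law dominated by $\mu$. Hence failure has probability at most $3\Gamma$, and $\mathrm{TV}(\mu,\mu')\le3\Gamma$.

Given a history without failure, the next coordinate has density $\min(f_b,2)$ plus a constant. Its $\chi^2$ divergence from $\pi_b$ is the variance of $\min(f_b,2)$, which is at most $3\delta_b$. After a failure the divergence is zero. The chain rule and convexity of relative entropy give $\mathrm{KL}(\mu'\|\pi)\le3\Gamma$, and Pinsker's inequality completes the proof. ■

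## References

Fabrizio Angiulli. On the behavior of intrinsically high-dimensional spaces: Distances, direct and reverse nearest neighbors, and hubness. *Journal of Machine Learning Research*, 18(170):1–60, 2018.

Kendall Atkinson and Weimin Han. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer, 2012.

Mireille Boutin and Gregor Kemper. On reconstructing $n$-point configurations from the distribution of distances or areas. *Advances in Applied Mathematics*, 32(4):709–735, 2004.

Matthew Brennan, Guy Bresler, and Brice Huang. De Finetti-style results for Wishart matrices: Combinatorial structure and phase transitions. arXiv:2103.14011, 2021.

Sébastien Bubeck, Jian Ding, Ronen Eldan, and Miklós Z. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms*, 49(3):503–532, 2016.

Sébastien Bubeck and Shirshendu Ganguly. Entropic CLT and phase transition in high-dimensional Wishart matrices. *International Mathematics Research Notices*, 2018(2):588–606, 2018.

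Tony Cai, Jianqing Fan, and Tiefeng Jiang. Distributions of angles in random packing on spheres. *Journal of Machine Learning Research*, 14:1837–1864, 2013.

Yanjun Han and Jonathan Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In *Proceedings of APPROX-RANDOM*, pages 562–573, 2009.

Tiefeng Jiang and Danning Li. Approximation of rectangular beta-Laguerre ensembles and large deviations. *Journal of Theoretical Probability*, 28:804–847, 2015.

Tiefeng Jiang and Tuan Pham. Detecting non-uniform patterns on high-dimensional hyperspheres. arXiv:2506.00444, 2025.

Robb J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

Ryan O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
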